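\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\Mag}{\operatorname{Mag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\Cor}{\mathcal C}
\newcommand{\Dd}{D^{\downarrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{Magnitude-Optimal Finite Subsets of Dominated Sets:\\ A Limit Law on the Pareto Front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

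\begin{abstract}
We study $n$-point sets of largest $\ell_1$ magnitude, or Solow--Polasky diversity, in a compact dominated set $D\subset[0,\infty)^d$. The dimension $d\ge2$ is fixed, the points may lie anywhere in $D$, and no smoothness is assumed. We prove that the best $n$-point magnitude falls short of the magnitude of $D$ by $(2^{-d}c_d\Omega_D^{d/(d-1)}+o(1))\,n^{-1/(d-1)}$. Here $\Omega_D$ is the integral of $(\nu_1\cdots\nu_d)^{1/d}$ over the Pareto front, with $\nu$ the unit normal, and $c_d$ depends only on $d$. We show that $c_2=1$, and for $d\ge3$ we determine $c_d$ within a factor of two.

If $\Omega_D>0$, optimal sets concentrate on the Pareto front, with limiting density proportional to $(\nu_1\cdots\nu_d)^{1/d}$. Their hypervolume gap is then asymptotically at most twice the smallest gap attainable with $n$ points, in every dimension. Thus a diversity measure computed from pairwise distances by one linear system selects nearly hypervolume-optimal approximations of the front. The proof recasts magnitude as least-squares approximation by signed sums of orthants and shows that this nonlocal problem localizes.
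\end{abstract}

\section{Introduction}

Magnitude is a notion of size for metric spaces~\cite{Leinster,LM}, and it enters multiobjective optimization in two ways. Applied to a finite population, it is the Solow--Polasky measure~\cite{SP}, which is used to promote diversity~\cite{UT,Huntsman}. Applied in the $\ell_1$ metric to the region that the population dominates, it is the strictly Pareto-compliant indicator of Emmerich~\cite{E1}. The first quantity is obtained from one linear system. The second reduces to a hypervolume computation~\cite{E2}, and hypervolume is \#P-hard when the number of objectives grows~\cite{BF}.

Emmerich asks for the optimal distributions of magnitude and proposes to study the magnitude of the finite sets themselves~\cite{E1}. When the points are confined to a connected biobjective front, the finite maximizers are equally spaced in $\ell_1$ length~\cite{ENF}. That result uses an isometry between the front and an interval, which is not available for surfaces.

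In this paper the number of objectives is arbitrary and the points are free to move in the whole dominated region. One might expect a diversity measure to spread them over this region. We show that, if the front has a part of positive area on which all objectives trade off, it sends all but a vanishing fraction of them to the front. We also find their limiting density.

All objectives are maximized and the anchor point is the origin. A \emph{dominated set} is a nonempty compact set $D\subset[0,\infty)^d$ such that $x\in D$ and $0\le y\le x$ imply $y\in D$. For finite $P\subset D$ let $D(P)=\bigcup_{p\in P}[0,p]$. The \emph{hypervolume gap} of $P$ is $\gap(P)=\vol(D\setminus D(P))$. Put
\[
M_n(D)=\sup_{P\subset D,\ \#P\le n}\Mag(P),\qquad
G_n(D)=\inf_{P\subset D,\ \#P\le n}\gap(P).
\]
Sets $P_n\subset D$ with $\#P_n\le n$ are \emph{asymptotically optimal} if $\Mag(P_n)=M_n(D)-o(n^{-1/(d-1)})$.

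The boundary of $\Dd=D-[0,\infty)^d$ is a Lipschitz hypersurface. It has an outer unit normal $\nu\ge0$ almost everywhere with respect to surface measure $\sigma$. On $\Gamma=\partial\Dd\cap(0,\infty)^d$ define a measure $\Omega$ by
\[
d\Omega=\rho\,d\sigma,\qquad \rho=(\nu_1\cdots\nu_d)^{1/d},\qquad \Omega_D=\Omega(\Gamma).
\]
A point with $\rho>0$ is nondominated in $D$, so $\Omega$ is carried by the Pareto front.

\begin{theorem}[limit law for magnitude-optimal sets]\label{thm:main}
For every $d\ge2$ there is a constant $c_d$, with $c_2=1$ and
\begin{equation}\label{eq:bounds}
b_d:=\frac{d-1}{d}\bigl((d-1)!\bigr)^{1/(d-1)}\ \le\ c_d\ \le\ \frac{d-1}{2}\,d^{1/(d-1)},
\end{equation}
such that the following statements hold for every dominated set $D\subset[0,\infty)^d$ with the $\ell_1$ metric.
\begin{enumerate}
\item[(i)] $\displaystyle\lim_{n\to\infty}n^{1/(d-1)}\bigl(\Mag(D)-M_n(D)\bigr)=2^{-d}c_d\,\Omega_D^{d/(d-1)}$.
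\item[(ii)] If $\Omega_D>0$ and $(P_n)$ is asymptotically optimal, then $\frac1n\sum_{p\in P_n}\delta_p$ converges weakly to $\Omega/\Omega_D$.
\item[(iii)] Under the assumptions of (ii),
\[
\limsup_{n\to\infty}\frac{\gap(P_n)}{G_n(D)}\le\frac12\Bigl(\frac{d^d}{(d-1)!}\Bigr)^{1/(d-1)}\le2 .
\]
The middle expression tends to $e/2$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

\begin{example}[the quarter disc]
Let $D$ be the nonnegative part of the Euclidean unit disc. Then $\Mag(D)=2+\pi/16$ and $\Omega_D=\int_0^{\pi/2}\sqrt{\sin\theta\cos\theta}\,d\theta\approx0.847$, so
\[
M_n(D)=2+\frac{\pi}{16}-\frac{\Omega_D^2+o(1)}{4n}.
\]
Only $o(n)$ points of an optimal set stay a fixed distance away from the circular arc. The others have limiting density proportional to $\sqrt{\sin\theta\cos\theta}$. If the points are confined to the arc from the start, then~\cite{ENF} gives a different density, proportional to $\sin\theta+\cos\theta$.
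\end{example}

For a biobjective front $x_2=g(x_1)$ we have $d\Omega=\sqrt{-g'}\,dx_1$. This is the limiting density of \emph{hypervolume}-optimal sets found by Auger, Bader, Brockhoff and Zitzler~\cite{ABBZ}.

Several of our tools are classical. The Hilbert space view of magnitude is due to Meckes~\cite{Meckes13,Meckes15}. Orthant representations of product kernels underlie the link between optimal quadrature and $L^2$ discrepancy~\cite{Woz}. Passing from a local constant to a density by H\"older's inequality is standard in quantization~\cite{GL}, and one step uses Smolyak's construction~\cite{Smolyak}. The new difficulty is locality. In quantization a point affects only its own cell, whereas here it affects a whole orthant, with a weight of either sign and of unbounded size.

\paragraph{Contributions.}
\begin{enumerate}
\item We express $\Mag(D)-\Mag(P)$ as a least-squares error that bounds the hypervolume gap of $P$.
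\item We prove a cutting lemma that localizes signed sums of orthants with no bound on their coefficients.
\item We derive the asymptotic formula (i) for all dominated sets, and the density and hypervolume guarantee when $\Omega_D>0$.
\item We obtain the upper bound in~\eqref{eq:bounds} from $d$ stacked Das--Dennis grids and show that it is exact for $d=2$.
\end{enumerate}

Section~2 contains the least-squares formula and the geometry of the front. Section~3 defines $c_d$ through a flat model problem. Sections~4 and~5 prove matching upper and lower bounds, from which Section~6 deduces the theorem. S~7 discusses its scope, and Section~8 concludes.

\section{Preliminaries on magnitude and dominated sets}

We first translate the problem into approximation theory. Throughout, $m=d-1$, $s(x)$ is the sum of the coordinates of $x$, and $\pi_i$ deletes the $i$th coordinate. Boxes are products of intervals $(a,b]$ unless stated otherwise.

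\myparagraph{Magnitude as a least-squares problem}

For finite $P$, $\Mag(P)=\1^\top Z^{-1}\1$, where $Z=(e^{-\|p-q\|_1})_{p,q\in P}$. The magnitude of a compact subset of $\ell_1^d$ is the supremum of the magnitudes of its finite subsets~\cite{Meckes13}.

Let $\chi_p$ be the indicator of $\{x\in\R^d:x\le p\}$, and let $V$ be the space of finite sums $f=\sum_pa_p\chi_p$. The coefficients are determined by
\begin{equation}\label{eq:coef}
a_p=\sum_{\xi\in\{0,1\}^d}(-1)^{s(\xi)}f(p+t\xi)\qquad\text{for small }t>0 .
\end{equation}
The points with $a_p\ne0$ are the \emph{corners} of $f$ and form the set $\Cor(f)$. A point is not a corner if, near it, $f$ does not depend on some coordinate. The corners of a finite union of boxes are those of its indicator.

Let $\psi(t)=1$ for $t\le0$ and $\psi(t)=e^{-t}/2$ for $t>0$. Set
\[
U(x)=\prod_i\psi(x_i),\quad \omega(x)=2^de^{2s(x)},\quad u=U\,1_{\Dd},\quad e_f=2^d(u-f)^2\omega .
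\]
Note that $2^dU^2\omega=1$ on $(0,\infty)^d$.

\begin{proposition}[least-squares formula]\label{prop:ls}
For every finite $P\subset D$,
\[
E(P):=2^d\bigl(\Mag(D)-\Mag(P)\bigr)=\min_{f\in V,\ \Cor(f)\subset P}\int_{\R^d}e_f\ \ge\ \gap(P).
\]
\end{proposition}

\begin{proof}
In $L^2(\omega\,dx)$ the functions $k_p=e^{-s(p)}\chi_p$ satisfy $\langle k_p,k_q\rangle=e^{-\|p-q\|_1}$. Since $\int_{-\infty}^a2e^{2t}\psi(t)\,dt=e^a$ for $a\ge0$, we have $\langle u,k_p\rangle=1$ for $p\in D$. Hence the orthogonal projection of $u$ onto the span of $\{k_p:p\in P\}$ has squared norm $\Mag(P)$.

Cut each axis into $(-\infty,0],(0,h],(h,2h],\dots$, and on each product cell replace $u$ by its value at the top vertex. This gives an element of $V$ with corners in $D$. It tends to $u$ as $h\to0$, by dominated convergence. Thus $\Mag(D)=\|u\|^2$, and Pythagoras' theorem gives the identity. Finally, if $\Cor(f)\subset P$, then $f=0$ on $D\setminus D(P)$, so $e_f=1$ almost everywhere on that set.
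\end{proof}

Expanding $\|u\|^2$ recovers the projection formula of~\cite{LM,E1}.

\myparagraph{The front at small scales}

Each line parallel to $\1$ meets $\Dd$ in a half-line, and downward closedness makes its endpoint a Lipschitz function of the line. Call a compact set $\Gamma_0\subset\partial\Dd$ \emph{regular} if this function is uniformly differentiable at the points of $\Gamma_0$ and $\nu$ is continuous on $\Gamma_0$. By the theorems of Rademacher, Egorov and Lusin, every bounded Borel subset of $\partial\Dd$ contains regular sets of nearly full $\sigma$-measure.

Call a regular set \emph{positive} if it lies in $\Gamma$ and $\rho>0$ on it. For $x$ in such a set and a scale $r>0$, define the affine map $T_x$ by
\[
(T_xp)_i=\frac{\nu_i(x)}{r\rho(x)}\,(p_i-x_i).
\]
It preserves dominance and has determinant $r^{-d}$. As $r\to0$, on every fixed bounded set and uniformly in $x\in\Gamma_0$,
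\begin{equation}\label{eq:flat}
\{s\le-o(1)\}\subset T_x(\Dd)\subset\{s\le o(1)\}.
\end{equation}
For $x\in\Gamma_0$ the point $x-t\mathbf e_i$ is interior to $\Dd$ for small $t>0$, and hence for all $t>0$. So $\pi_i$ is injective on a positive regular set. By the area formula it carries $\nu_i\,d\sigma$ to Lebesgue measure on the image.

\begin{lemma}[averaging over the front]\label{lem:avg}
Let $\Gamma_0$ be positive regular and fix $A,\eta>0$. For all small $r$, all $p\in\R^d$, all $i$ and all Borel sets $Z\subset\R^m$,
\[
\Omega\{x\in\Gamma_0:\ \|T_xp\|_\infty\le A,\ \pi_iT_xp\in Z\}\le(1+\eta)\,r^m\vol(Z^\eta),
\]
where $Z^\eta$ is the $\eta$-neighbourhood of $Z$.
\end{lemma}

\begin{proof}
The points $x$ in question lie within $O(r)$ of $p$. Among them $\nu$ and $\rho$ are therefore constant up to factors $1+o(1)$. Freezing these values changes $T_xp$ by $o(1)$. So $\pi_ix$ ranges over a set of measure at most $(1+o(1))\,r^m(\nu_i/\rho)\vol(Z^\eta)$. Now use $d\Omega=(\rho/\nu_i)\,d(\pi_ix)$.
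\end{proof}

\begin{proposition}[volume bound for the hypervolume gap]\label{prop:hv}
$\liminf_n n^{1/m}G_n(D)\ge b_d\,\Omega_D^{d/m}$.
\end{proposition}

\begin{proof}
Let $\Gamma_0$ be positive regular, $r=n^{-1/m}$, and $P\subset D$ with $\#P\le n$. Put $t_0=(m!\,\Omega(\Gamma_0))^{1/m}$. For small $r$, the map $(x,t)\mapsto T_x^{-1}(-t\mathbf e_d)$ sends $\Gamma_0\times[0,t_0]$ injectively into $D$, with volume element $r\,d\Omega\,dt$.

Suppose that $p\in P$ dominates the image of $(x,t)$. By~\eqref{eq:flat} and downward closedness, $s(T_xp)\le o(1)$. Hence $T_xp$ is bounded, and $\pi_dT_xp$ is nonnegative with coordinate sum at most $t+o(1)$. By Lemma~\ref{lem:avg}, for fixed $t$ the points $x$ with a dominated image have $\Omega$-measure at most $t^m/m!+o(1)$. Fatou's lemma gives
\[
\liminf_n n^{1/m}G_n(D)\ge\int_0^{t_0}\Bigl(\Omega(\Gamma_0)-\frac{t^m}{m!}\Bigr)dt=b_d\,\Omega(\Gamma_0)^{d/m}.
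\]
Let $\Omega(\Gamma_0)$ increase to $\Omega_D$.
\end{proof}

\section{The flat model and Das--Dennis grids}

We next define the constant $c_d$. The model problem charges one unit for each corner, in addition to the squared error.

\begin{definition}
The \emph{cost} of a bounded Borel set $X\subset\R^d$ is
\[
\kappa(X)=\inf\Bigl\{\#\Cor(f)+\int_X(f-1)^2:\ f\in V,\ f=0\text{ a.e.\ outside }X\Bigr\}.
\]
With $\Delta=\{x\in(0,\infty)^d:s(x)\le1\}$, put
\[
\gamma=\limsup_{L\to\infty}\frac{m!\,\kappa(L\Delta)}{L^m},\qquad c_d=m\,(\gamma/d)^{d/m}.
\]
\end{definition}

An admissible $f$ has its corners in $\overline X$. The cost is at most $\vol(X)$ and is subadditive on disjoint unions. It is invariant under translations and under positive diagonal maps of determinant one.

\begin{lemma}[inner staircases]\label{lem:stair}
Divide a cube $Q\subset\R^k$ into $q^k$ equal cells, and let $Y\subset\R^k$ be closed and downward closed. The union of the cells contained in $Y$ has $O(q^{k-1})$ corners, and it differs from $Q\cap Y$ in $O(q^{k-1})$ cells.
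\end{lemma}

\begin{proof}
Let $h$ be the mesh. Call a grid point $p$ \emph{critical} if $p\in Y$ and $p+h\1\notin Y$. A cell that meets $Y$ without being contained in it has a critical bottom vertex. Near a noncritical grid point the union agrees with $Q$ or with the empty set. So each corner is critical or is a vertex of $Q$. Each of the $O(q^{k-1})$ grid lines parallel to $\1$ contains at most one critical point.
\end{proof}

Let $H=\{s\le0\}$, and let $H'$ be the union of the unit lattice cells contained in $H$. For a box $B$ write $a(B)=\vol(\pi_d(B\cap\partial H))$.

\begin{lemma}[stacked Das--Dennis grids]\label{lem:dd}
Let $\ell\ge1$ and let $B$ be a box with sides at most $\ell$. Then $B\cap H'$ has $d\,a(B)+O(\ell^{m-1})$ corners in the interior of $B$ and $O(\ell^{m-1})$ corners on $\partial B$. Moreover,
\[
\vol\bigl(B\cap(H\setminus H')\bigr)=\tfrac m2\,a(B)+O(\ell^{m-1}).
\]
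\end{lemma}

\begin{proof}
At a lattice point with $s(p)=-k$, formula~\eqref{eq:coef} applied to $1_{H'}$ gives $\sum_{j\le k}(-1)^j\binom dj$. This equals $(-1)^k\binom mk$ for $0\le k\le m$ and is zero otherwise. The corners of $H'$ therefore form $d$ layers. Each layer is the simplex lattice of Das and Dennis~\cite{DD}, with one point per unit projected area.

Over a unit cell of $\R^m$ with top vertex $p'$, the vertical distance between $\partial H$ and $\partial H'$ at $x'$ is $s(p'-x')$. Its mean is $m/2$. Boundary effects, apart from the vertices of $B$, occur only within distance $O(1)$ of both $\partial B$ and $\partial H$. That region meets $O(\ell^{m-1})$ unit cells.
\end{proof}

\begin{proposition}[the model constant]\label{prop:const}
We have $c_d\le\frac m2d^{1/m}$ and $c_2=1$.
\end{proposition}

\begin{proof}
A translate of $L\Delta$ has the form $B\cap H$ with $a(B)=L^m/m!$. Lemma~\ref{lem:dd}, rescaled to mesh $h$, gives $\gamma\le dh^{-m}+mh/2$. Taking $h=(2d)^{1/d}$ proves the upper bound.

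Let $d=2$ and let $f$ be admissible for $L\Delta$. Since $f$ vanishes when $x_2<0$, its coefficients sum to zero on each vertical line. Suppose that $\Cor(f)$ has $j$ nondominated points. They lie on different vertical lines, and each of these lines contains another corner. Thus $\#\Cor(f)\ge2j$.

The function $f$ vanishes on the part of $L\Delta$ that these $j$ points do not dominate. Moving them up to the hypotenuse reduces that part to $j+1$ isosceles right triangles whose leg lengths sum to $L$. So its area is at least $L^2/(2j+2)$. Therefore
\[
\kappa(L\Delta)\ge\min_j\Bigl(2j+\frac{L^2}{2j+2}\Bigr)\ge2L-2,
\]
which gives $\gamma\ge2$ and $c_2\ge1$.
\end{proof}

\begin{lemma}[arbitrary half-spaces]\label{lem:half}
Let $1/\eps$ be a positive integer. There is an integer $M\ge1/\eps$ such that every cube $Q$ of side $M$ and every half-space $Y$ with outer unit normal $\nu\ge0$ satisfy
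\[
\kappa(Q\cap Y)\le\gamma\,\rho(\nu)\,\sigma(Q\cap\partial Y)+O(\eps M^m).
\]
The implied constant depends only on $d$.
\end{lemma}

\begin{proof}
Take $M$ to be a large multiple of $\eps^{-m}$.

Suppose first that some component of $\nu$, say $\nu_1$, is at most $\eps^d$. Tile $Q$ by cells with sides $\eps^{-m},\eps,\dots,\eps$, and extend the tiling to $3Q$. The cells have volume one and width at most $d\eps$ in direction $\nu$. Hence $O(\eps M^m)$ of them touch $\partial Y$. As in Lemma~\ref{lem:stair}, the inner staircase gives $\kappa(Q\cap Y)\le2^d+O(\eps M^m)$.

Otherwise apply $x_i\mapsto\nu_ix_i/\rho$ and a translation. Then $Y$ becomes $H$, and $Q$ becomes a box $B$ with sides $O_\eps(M)$ and $a(B)=\rho\,\sigma(Q\cap\partial Y)=O(M^m)$.

Consider simplices $S_j=z_j+L_j\Delta$ whose tilted faces lie in $\partial H$, with projected areas $a_j=L_j^m/m!$. By Vitali's covering theorem, finitely many disjoint closed faces of this kind fill all but an $\eps$-fraction of an open parallelepiped in $\partial H$. The corresponding closed simplices are also disjoint. Dilate this packing until $\kappa(S_j)\le(\gamma+\eps)a_j$ and $L_j^{m-1}\le\eps a_j$ for all $j$. Repeat it periodically, and keep the simplices whose closures are interior to $B$. Then
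\[
0\le a(B)-\sum_ja_j\le\eps\,a(B)+O_\eps(M^{m-1}).
\]

Approximate $(B\cap H)\setminus\bigcup_jS_j$ by $1_{B\cap H'}-\sum_j1_{S_j\cap H'}$. The corners of $H'$ in the open orthants above the $z_j$ cancel in this difference. Subadditivity and Lemma~\ref{lem:dd} yield
\[
\kappa(B\cap H)\le\sum_j\kappa(S_j)+\Bigl(d+\frac m2\Bigr)\Bigl(a(B)-\sum_ja_j\Bigr)
+O\Bigl(\sum_jL_j^{m-1}\Bigr)+O_\eps(M^{m-1}).
\]
For large $M$ this is at most $\gamma\,a(B)+O(\eps M^m)$.
\end{proof}

\section{Construction of nearly optimal sets}

We now transfer the flat construction to an arbitrary dominated set. For $f\in V$ and an open set $\mathcal O\subset\R^d$, define
\[
J_r(f,\mathcal O)=r^m\,\#(\Cor(f)\cap\mathcal O)+\frac1r\int_{\mathcal O}e_f .
\]

\begin{proposition}[upper bound]\label{prop:up}
There are $f_r\in V$ with $\Cor(f_r)\subset D$ and
\[
\limsup_{r\to0}J_r(f_r,\R^d)\le\gamma\,\Omega_D.
\]
\end{proposition}

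\begin{proof}
Fix $\eps$ and $M$ as in Lemma~\ref{lem:half}, and put $h=Mr$. Implied constants depend only on $D$ and $d$. The symbol $o(1)$ refers to $r\to0$ with $\eps$ and $M$ fixed.

Use the cells of mesh $h$ from the proof of Proposition~\ref{prop:ls}. A cell is \emph{inner} if it is contained in $\Dd$. It is a \emph{boundary cell} if it meets $\Dd$ and is not inner. By the argument of Lemma~\ref{lem:stair}, there are $O(h^{-m})$ critical grid points, and $O(h^{-(k-1)})$ boundary cells with exactly $k$ bounded sides.

\emph{Step 1: the factor $U$.} Choose multiples $\delta\sim r^{3/5}$ and $\tau\sim r^{3/10}$ of $h$. Let $\psi_\delta$ and $\psi_\tau$ be the right-endpoint step approximations of $\psi$ with these meshes. They are exact on $(-\infty,0]$. Following Smolyak~\cite{Smolyak}, put
\[
\widetilde U(x)=\prod_j\psi_\tau(x_j)+\sum_i(\psi_\delta-\psi_\tau)(x_i)\prod_{j\ne i}\psi_\tau(x_j).
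\]
This function is constant on cells, and $|U-\widetilde U|=O(\delta+\tau^2)=o(\sqrt r)$. Its mixed difference~\eqref{eq:coef} is nonzero at
\[
O(\delta^{-1}\tau^{-m})=O(r^{-3(d+1)/10})=o(r^{-m})
\]
points of $D$. We take
\[
f=\widetilde U\cdot\Bigl(\sum_{Q\text{ inner}}1_Q+\sum_{Q\text{ boundary}}g_Q\Bigr),
\]
where $g_Q\in V$ vanishes outside $Q\cap\Dd$ and is chosen below. A corner of the part coming from inner cells is either critical or one of the $o(r^{-m})$ points just counted. These corners contribute $O(M^{-m})+o(1)$ to $J_r$.

\emph{Step 2: the boundary cells.} In a boundary cell with $k<d$ bounded sides, $\Dd$ does not depend on the other coordinates. Let $g_Q$ be the inner staircase of mesh $r/M$ in the $k$ bounded coordinates. By Lemma~\ref{lem:stair}, all such cells together give $o(r^{-m})$ corners and weighted squared error $O(r/M)$.

In a bounded boundary cell, let $g_Q$ be the rescaling of a function that attains $\kappa(r^{-1}(Q\cap D))$ to within one. All corners of $f$ then lie in $D$. On bounded cells $2^d\widetilde U^2\omega=1+o(1)$. Hence
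\begin{equation}\label{eq:sum}
J_r(f,\R^d)\le(1+o(1))\,r^m\sum_Q\kappa\bigl(r^{-1}(Q\cap D)\bigr)+O(\eps)+o(1),
\end{equation}
where the sum runs over the bounded boundary cells.

\emph{Step 3: summation.} Choose a regular set $\Gamma_0\subset\partial\Dd\cap[-1,\infty)^d$ whose complement in this surface has $\sigma$-measure less than $\eps$. Every $Q$ in~\eqref{eq:sum} satisfies $\sigma(3Q\cap\partial\Dd)\ge c\,h^m$, with $c>0$ depending only on $d$. So there are $O(\eps h^{-m})$ cells for which $3Q$ misses $\Gamma_0$. Each has cost $O(M^m)$ by Lemma~\ref{lem:stair}, and together they contribute $O(\eps)$.

For each remaining cell choose $x_Q\in3Q\cap\Gamma_0$. Move the tangent half-space at $x_Q$ inward by $o(h)$, obtaining $Y_Q$ with
\[
Q\cap Y_Q\subset D,\qquad \vol((Q\cap D)\setminus Y_Q)=o(h^d).
\]
By Lemma~\ref{lem:half}, these cells contribute at most
\[
\gamma\sum_Q\rho(x_Q)\,\sigma(Q\cap\partial Y_Q)+O(\eps)+o(1).
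\]

The terms with $\rho(x_Q)<\eps$ sum to $O(\eps)$. For the others, $\partial Y_Q$ is uniformly transversal to the faces of $Q$. The orthogonal projection of $Q\cap\Gamma$ onto $\partial Y_Q$ therefore covers $Q\cap\partial Y_Q$ except for area $o(h^m)$. It follows that $\sigma(Q\cap\partial Y_Q)\le\sigma(Q\cap\Gamma)+o(h^m)$. Finally, $\rho(x_Q)=\rho+o(1)$ on $Q\cap\Gamma_0$, and $\sigma(\Gamma\setminus\Gamma_0)<\eps$.

Thus $J_r(f,\R^d)\le\gamma\Omega_D+O(\eps)+o(1)$. Let $\eps$ tend to zero sufficiently slowly as $r\to0$.
\end{proof}

\section{Localization and the lower bound}

The construction above uses functions that vanish outside their own patches. We must exclude any gain from long-range cancellation. Simply multiplying a competitor by the indicator of a patch may create several new corners for each old one, which would change the constant. The cutting lemma below shows that most of these new corners can be omitted at a small cost in $L^2$.

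\myparagraph{Small tails do not lower the cost}

For $R\ge L\ge1$ define
\[
\kappa_R(L)=\inf\Bigl\{\#\Cor(f)+\int_{L\Delta}(f-1)^2+R\int_{[-R,R]^d\setminus L\Delta}f^2:\ f\in V,\ \Cor(f)\subset L\overline\Delta\Bigr\}.
\]

\begin{lemma}[relaxation]\label{lem:relax}
As $R\to\infty$, $\kappa_R(L)$ increases to $\kappa(L\Delta)$.
\end{lemma}

\begin{proof}
Clearly $\kappa_R(L)$ is nondecreasing and at most $\kappa(L\Delta)$. Choose $f_R$ within $1/R$ of the infimum. Along a subsequence the number of corners is constant and the corners converge. Let $P$ be the set of their limits.

The coordinate hyperplanes through $P$ cut $\R^d$ into finitely many open cells. On each compact box inside a cell, $f_R$ is eventually constant. These constants are bounded, because $f_R$ is bounded in $L^2_{\rm loc}$. Along a further subsequence, $f_R$ converges on the cells to some $f\in V$.

The coefficient of $f$ at a grid vertex is the limit of the sum of the coefficients of $f_R$ in a small cube centred there. Hence $\Cor(f)\subset P$. By Fatou's lemma, $f$ vanishes almost everywhere outside $L\Delta$, and $\#\Cor(f)+\int_{L\Delta}(f-1)^2\le\lim_R\kappa_R(L)$.
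\end{proof}

\myparagraph{Cutting out a simplex}

Let $F=\{y\in[0,\infty)^m:s(y)\le L\}$. For $K\ge1$ put
\[
W_i=\{y\in\R^d:\ \pi_iy\in F,\ -2K\le y_i\le-K\}.
\]
This is a long column far below the $i$th coordinate face of $L\Delta$. Call a point $p$ with $\pi_ip\in F$ \emph{$i$-exceptional} if
\[
\text{(a)}\quad p\in L\Delta\ \text{ and }\ \dist_\infty(\pi_ip,\partial F)\le1,
\qquad\text{or}\qquad
\text{(b)}\quad -2K\le p_i\le0 .
\]

\begin{lemma}[cutting lemma]\label{lem:cut}
Let $f\in V$ satisfy $\Cor(f)\cap(0,\infty)^d\subset L\Delta$, and let $N_i$ be the number of its $i$-exceptional corners. Then
\[
\kappa_R(L)\le\#(\Cor(f)\cap L\Delta)+\int_{L\Delta}(f-1)^2+2^d\sum_iN_i+\frac{C_R}{K}\sum_i\int_{W_i}(f-1)^2,
\]
where $C_R$ depends only on $R$ and $d$.
\end{lemma}

\begin{proof}
Write $f=\sum a_p\chi_p$ and $f_0=\sum_{p\in L\Delta}a_p\chi_p$. On $(0,\infty)^d$ we have $f=f_0$, and there both vanish outside $L\Delta$.

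Fix $i$. Choose $\zeta$ uniformly in $[-2K,-K]$ and, independently, a uniformly shifted unit grid in $\R^m$. Let $\mathcal B$ be the union of the grid cubes $\prod_{j\ne i}[\beta_j,\beta_j+1)$ whose closures are interior to $F$. Write $p^{(i)}$ for $p$ with its $i$th coordinate replaced by zero, and put
\[
g_i=\sum_{p:\ p_i\ge\zeta,\ \pi_ip\in\mathcal B}a_p\chi_{p^{(i)}},\qquad
v_i=f_0\,1_{\{y_i\le0\}}-g_i .
\]
We have $f_01_{\{y_i\le0\}}=\sum_{p\in L\Delta}a_p\chi_{p^{(i)}}$. So the only terms that survive in $v_i$ come from $i$-exceptional corners. Thus $v_i$ has at most $N_i$ corners, all in $L\overline\Delta$.

We claim that $g_i$ is small. It vanishes for $y_i>0$. For $y_i\le0$, consider one cube of $\mathcal B$, and let $\hat y_j$ be the point of $[\beta_j,\beta_j+1]$ nearest to $y_j$. The contribution of this cube to $g_i(y)$ is the sum of the $a_p$ with
\[
p_i\ge\zeta,\qquad \hat y_j\le p_j<\beta_j+1\quad(j\ne i).
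\]
By inclusion--exclusion, this is an alternating sum of the values of $f$ at $2^m$ points. These points have $i$th coordinate $\zeta$ and $j$th coordinate $\hat y_j$ or $\beta_j+1$, so they lie in $W_i$. Since $m\ge1$, the alternating sum is unchanged if $f$ is replaced by $f-1$.

Let $y$ be uniform in $[-R,R]^d$, and index the cubes by the integer parts of the $\beta_j$. At most $(R+1)^m$ indices occur. For a fixed index, the $j$th coordinate of each of the points above is one of $y_j,\beta_j,\beta_j+1$. Each such choice of coordinates has a joint density at most $1/K$. By the Cauchy--Schwarz inequality,
\[
\mathbb E\int_{[-R,R]^d}g_i^2\le\frac{C'_R}{K}\int_{W_i}(f-1)^2 .
\]
Fix $\zeta$ and the grid so that the integral satisfies this bound.

Do this for every $i$, and put $I_i=\prod_{j<i}1_{\{y_j>0\}}$. Since $\sum_iI_i1_{\{y_i\le0\}}=1-1_{(0,\infty)^d}$,
\[
f':=f_0-\sum_iI_iv_i=f\,1_{(0,\infty)^d}+\sum_iI_ig_i .
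\]
Multiplication by $I_i$ replaces each corner of $v_i$ by at most $2^d$ corners in $L\overline\Delta$. So the first expression gives $\#\Cor(f')\le\#\Cor(f_0)+2^d\sum_iN_i$. The second shows that $f'=f$ on $L\Delta$ and $|f'|\le\sum_i|g_i|$ elsewhere. Use $f'$ in the definition of $\kappa_R(L)$.
\end{proof}

\myparagraph{Averaging the cuts along the front}

\begin{proposition}[local lower bound]\label{prop:low}
Let $\mathcal O\subset\R^d$ be open. For any sequence $r\to0$ and any $f_r\in V$ with $\Cor(f_r)\subset D$,
\[
\liminf J_r(f_r,\mathcal O)\ge\gamma\,\Omega(\mathcal O).
\]
\end{proposition}

\begin{proof}
We may pass to a subsequence along which $J_r(f_r,\mathcal O)$ tends to its lower limit $J$, and assume $J<\infty$. Put $t_p=\dist(p,\partial\Dd)/r$. The measures
\[
\lambda_r=r^m\sum_{p\in\Cor(f_r)\cap\mathcal O}\delta_{t_p}
\]
on $[0,\infty)$ have bounded mass. So we may also assume that they converge vaguely to a finite measure $\lambda$. Some mass may escape to infinity, which does not affect the argument.

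Fix a positive regular set $\Gamma_0\subset\mathcal O$ and numbers $R\ge L\ge1$ and $K\ge1$. Below, $C$ depends only on $d$ and $\Gamma_0$. For $x\in\Gamma_0$ let
\[
S_xp=T_xp+(L/d-\eta_r)\1.
\]
By~\eqref{eq:flat} and downward closedness, $\eta_r\to0$ can be chosen so that $S_x(\Dd)\cap(0,\infty)^d\subset L\Delta$ for all $x\in\Gamma_0$. Lemma~\ref{lem:cut} then applies to
\[
f^x=(f_r\circ S_x^{-1})/U(x).
\]
We integrate its conclusion over $\Gamma_0$ with respect to $\Omega$. Every point $p$ involved has $S_xp\in[-2K,L]^d$. It therefore lies within $O(r)$ of $\Gamma_0$, and hence in $\mathcal O$ for small $r$.

\emph{The first two terms.} The function $(u\circ S_x^{-1})/U(x)$ tends to $1$ in $L^2(X)$, uniformly in $x$, for $X=L\Delta$ and for $X=W_i$. Since $2^dU^2\omega=1$ near $\Gamma_0$, these sets satisfy
\begin{equation}\label{eq:energy}
\int_X(f^x-1)^2\le(1+o(1))\,r^{-d}\int_{S_x^{-1}X}e_{f_r}+o(1).
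\end{equation}
If $S_xp\in L\Delta$, then $\pi_dS_xp\in F$. By Lemma~\ref{lem:avg}, for each $p$ this happens on a set of $x$ of $\Omega$-measure at most $(L^m/m!+o(1))r^m$. By Fubini's theorem, the first two terms contribute at most $JL^m/m!+o(1)$.

\emph{The last term.} If $S_xp\in W_i$, then $\pi_iS_xp\in F$. So the same bound on the measure of such $x$ holds, whatever the value of $K$. By~\eqref{eq:energy}, the last term contributes at most $dC_RJL^m/K+o(1)$.

\emph{The exceptional corners.} Suppose that $y=S_xp$ is $i$-exceptional. Then $t_p\le C(K+L)$. Applying~\eqref{eq:flat} to a boundary point nearest to $p$ gives $s(y)\ge L-C(1+t_p)$. In case (b) we have $y_i\le0$, so also $s(\pi_iy)\ge L-C(1+t_p)$. In both cases, then, $\pi_iy$ is a point of $F$ within distance $C(1+t_p)$ of $\partial F$. By Lemma~\ref{lem:avg} with $\eta=1$, this happens on a set of $x$ of $\Omega$-measure at most
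\[
Cr^mL^m\varphi_L(t_p),\qquad\text{where }\varphi_L(t)=\min\{1,(1+t)/L\}.
\]
The depths $t_p$ that occur lie in a fixed compact interval. By vague convergence, the exceptional corners contribute at most $CL^m\int\varphi_L\,d\lambda+o(1)$.

Letting $r\to0$, we obtain
\[
\Omega(\Gamma_0)\,\kappa_R(L)\le\frac{L^m}{m!}J+CL^m\int\varphi_L\,d\lambda+\frac{dC_RJL^m}{K}.
\]
Let $K\to\infty$ and then $R\to\infty$. By Lemma~\ref{lem:relax},
\[
\Omega(\Gamma_0)\,\frac{m!\,\kappa(L\Delta)}{L^m}\le J+C\int\varphi_L\,d\lambda .
\]
The integral tends to zero as $L\to\infty$, by dominated convergence. Hence $\gamma\,\Omega(\Gamma_0)\le J$. Finally, let $\Omega(\Gamma_0)$ increase to $\Omega(\mathcal O)$.
\end{proof}

\section{Optimal distributions and relation to hypervolume}

It remains to pass from a price per point to a fixed number of points.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P_n\subset D$ have at most $n$ points, and let $f_n$ be the minimizer in Proposition~\ref{prop:ls}. Let $\mathcal O$ be open. Suppose that along a subsequence
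\[
\#(P_n\cap\mathcal O)/n\to\alpha,\qquad n^{1/m}\int_{\mathcal O}e_{f_n}\to\beta<\infty .
\]
Proposition~\ref{prop:low} with $r=tn^{-1/m}$ gives $t^m\alpha+\beta/t\ge\gamma\,\Omega(\mathcal O)$ for every $t>0$. The infimum of the left side is $d\,\alpha^{1/d}(\beta/m)^{m/d}$. Thus
\begin{equation}\label{eq:holder}
\alpha^{1/d}\beta^{m/d}\ge c_d^{m/d}\,\Omega(\mathcal O).
\end{equation}

\emph{Part (i).} Taking $\mathcal O=\R^d$ in~\eqref{eq:holder} gives the lower bound.

For the upper bound, take $f_r$ from Proposition~\ref{prop:up}. Let $(N,\beta)$ be any limit point of $(r^m\#\Cor(f_r),\,r^{-1}\int e_{f_r})$. Then $N+\beta\le\gamma\Omega_D$. Proposition~\ref{prop:low}, at scale $tr$, gives $t^mN+\beta/t\ge\gamma\Omega_D$ for all $t>0$. So $t=1$ minimizes this expression, which forces $\beta=mN$ and $N=\gamma\Omega_D/d$. The limit point is therefore unique.

Given $\eps>0$, choose $r$ with $nr^m=N+\eps$. For large $n$, the set $P=\Cor(f_r)$ has at most $n$ points, and
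\[
n^{1/m}E(P)\le mN(N+\eps)^{1/m}+o(1).
\]
Since $mN^{d/m}=c_d\Omega_D^{d/m}$, letting $\eps\to0$ proves (i).

\emph{The constant.} Proposition~\ref{prop:const} gives $c_2=1$ and the upper bound in~\eqref{eq:bounds}. For the lower bound, apply (i), Proposition~\ref{prop:hv} and $E(P)\ge\gap(P)$ to $D=\overline\Delta$. In particular $c_d>0$.

\emph{Part (ii).} Let $\mathcal O$ be open with $\Omega(\partial\mathcal O)=0$, and let $\mathcal O'$ be the complement of its closure. Along a subsequence, let $\alpha,\beta$ and $\alpha',\beta'$ be the limits associated with these two sets. Then $\alpha+\alpha'\le1$, and $\beta+\beta'\le c_d\Omega_D^{d/m}$ by (i). Inequality~\eqref{eq:holder} and H\"older's inequality give
\[
c_d^{m/d}\Omega_D\le\alpha^{1/d}\beta^{m/d}+(\alpha')^{1/d}(\beta')^{m/d}
\le(\alpha+\alpha')^{1/d}(\beta+\beta')^{m/d}\le c_d^{m/d}\Omega_D .
\]
Equality holds throughout. Hence $\alpha+\alpha'=1$ and $\beta=\alpha\,c_d\Omega_D^{d/m}$, and~\eqref{eq:holder} is an equality. It follows that $\alpha=\Omega(\mathcal O)/\Omega_D$. This holds for every subsequential limit and every such $\mathcal O$, which proves weak convergence.

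\emph{Part (iii).} We have $\gap(P_n)\le E(P_n)$. By (i) and Proposition~\ref{prop:hv}, the upper limit is at most $c_d/b_d$. By~\eqref{eq:bounds}, this is at most $\frac12(d^d/m!)^{1/m}$.

The quotient $d^d/(d-1)!$ equals $4$ for $d=2$. When $d$ increases by one, it is multiplied by $(1+1/d)^{d+1}\le4$. So it is at most $4^m$, which gives the bound $2$. The limit $e/2$ follows from Stirling's formula.
\end{proof}

\section{Strengths and limitations of finite-set magnitude}

Evaluating $\Mag(P)$ takes $O(n^2d+n^3)$ arithmetic operations and exponential evaluations. The formula uses no dominance test, no scalarization and no reference direction. Nevertheless, when $\Omega_D>0$, its maximizers satisfy an asymptotic hypervolume guarantee that does not deteriorate with $d$. If $D$ is the region dominated by a compact set of attainable vectors, each selected point can be replaced by an attainable vector that dominates it. This can only reduce the hypervolume gap.

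There are also limitations. Finite-set magnitude is not Pareto compliant. The direction of improvement enters through the shape of $D$, and the theorem requires that dominated points be allowed. The statements are asymptotic for fixed $D$ and give no convergence rate for the distribution. They also give no efficient maximization algorithm. Finally, they concern $\Mag(P)$, whereas the stationarity conjecture in~\cite{E1} concerns $\Mag(D(P))$.

\section{Conclusion}

For every dominated set with $\Omega_D>0$, the finite subsets of largest $\ell_1$ magnitude accumulate on the Pareto front with density proportional to $(\nu_1\cdots\nu_d)^{1/d}$. The leading term of their magnitude deficit depends on $D$ only through $\Omega_D$. In this setting, the use of magnitude for diversity leads to the same goal as its use as a quality indicator.

We have not determined $c_d$ for $d\ge3$. Das--Dennis grids need not be optimal for hypervolume~\cite{Shang}, but our model problem charges for every corner, and these grids make many corners coincide. This suggests asking whether $c_3=\sqrt3$, the value given by three stacked grids. A second question is the correct rate for sets with $\Omega_D=0$. A third is whether a similar law, with density $|\nu_1\cdots\nu_d|^{1/d}$ on the whole boundary, holds for convex bodies.

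\begin{thebibliography}{99}
\bibitem{ABBZ} A. Auger, J. Bader, D. Brockhoff and E. Zitzler. Theory of the hypervolume indicator: optimal $\mu$-distributions and the choice of the reference point. In \emph{FOGA}, 2009.
\bibitem{BF} K. Bringmann and T. Friedrich. Approximating the volume of unions and intersections of high-dimensional geometric objects. \emph{Comput. Geom.} 43, 2010.
\bibitem{DD} I. Das and J. E. Dennis. Normal-boundary intersection: a new method for generating the Pareto surface in nonlinear multicriteria optimization problems. \emph{SIAM J. Optim.} 8, 1998.
\bibitem{E1} M. T. M. Emmerich. The magnitude of dominated sets: a Pareto compliant indicator grounded in metric geometry. arXiv:2604.18147, 2026.
\bibitem{E2} M. T. M. Emmerich. On the arithmetic complexity of hypervolume indicator computation and Klee's measure problem: lower bounds via reduction from the permanent. arXiv:2612.01636, 2026.
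\bibitem{ENF} M. T. M. Emmerich, M. Nezhadmoghaddam and J. G. Falc\'on Cardona. Exact uniform L1 spacing for Solow--Polasky diversity on lines and ordered Pareto fronts. arXiv:2605.21922, 2026.
\bibitem{GL} S. Graf and H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730, Springer, 2000.
\bibitem{Huntsman} S. Huntsman. Diversity enhancement via magnitude. In \emph{Evolutionary Multi-Criterion Optimization}, LNCS 13970, 2023.
\bibitem{Leinster} T. Leinster. The magnitude of metric spaces. \emph{Doc. Math.} 18, 2013.
\bibitem{LM} T. Leinster and M. W. Meckes. The magnitude of a metric space: from category theory to geometric measure theory. In \emph{Measure Theory in Non-Smooth Spaces}, De Gruyter, 2017.
\bibitem{Meckes13} M. W. Meckes. Positive definite metric spaces. \emph{Positivity} 17, 2013.
\bibitem{Meckes15} M. W. Meckes. Magnitude, diversity, capacities, and dimensions of metric spaces. \emph{Potential Anal.} 42, 2015.
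\bibitem{Shang} K. Shang, H. Ishibuchi, W. Chen, Y. Nan and W. Liao. Hypervolume-optimal $\mu$-distributions on line/plane-based Pareto fronts in three dimensions. arXiv:2104.09736, 2021.
\bibitem{Smolyak} S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Dokl. Akad. Nauk SSSR} 148, 1963.
\bibitem{SP} A. R. Solow and S. Polasky. Measuring biological diversity. \emph{Environ. Ecol. Stat.} 1, 1994.
\bibitem{UT} T. Ulrich and L. Thiele. Maximizing population diversity in single-objective optimization. In \emph{GECCO}, 2011.
\bibitem{Woz} H. Wo\'zniakowski. Average case complexity of multivariate integration. \emph{Bull. Amer. Math. Soc.} 24, 1991.
\end{thebibliography}

\end{document}
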